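\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{hypothesis}[lemma]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hs}{\hat\sigma}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{2BSDE with erratic horizon and singular, model-dependent default hazard: a sharp integrability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

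\begin{document}
\maketitle

\begin{abstract}
We study second-order backward SDEs stopped at a default time, under a non-dominated family of laws with the usual measurability and stability properties. The default is only required to be totally inaccessible. Its hazard may depend on the law, have no density, or explode by maturity. Suppose that the generator is Lipschitz in $(y,z)$, that its slope in the jump variable, per unit of hazard, is bounded and at least $\delta$, and that the data are bounded in $L^p$, $p>1$. If $p\delta>1$, we construct a solution with moments of every order $r<p$. It has a model-independent jump component and satisfies the classical minimality condition. Comparison and uniqueness hold among solutions with moments of an order $r>1$ such that $r\delta\ge1$. Examples show that, over this class of models, neither inequality can be weakened and $r=p$ cannot be reached. A weighted version, again with the exact threshold, covers slopes of either sign and Lipschitz constants in $z$ that grow like the square root of the intensity. For such generators, this settles the singular case left open by Gennaro and Mastrolia and removes their density hypothesis. We apply the result to the joint control of drift, volatility and default hazard.
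\end{abstract}

\section{Introduction}

\subsection{Second order BSDE and volatility uncertainty}

Backward stochastic differential equations (BSDE) describe the value of non-Markovian problems in which a drift is controlled \cite{EPQ}. When the volatility is controlled or ambiguous, the possible laws of the state $X$ form a non-dominated family $\cP_0$. The value then solves a second-order BSDE (2BSDE). This is a backward equation under every $\p\in\cP_0$, with an additional non-decreasing process $K^\p$ that satisfies, informally,
\begin{equation}\label{eq:minintro}
\essinf_{\p}\E^{\p}\big[K^\p_T-K^\p_t\,\big|\,\cG_{t+}\big]=0 ,
\end{equation}
where $\cG_{t+}$ is the information at time $t$. The theory goes back to \cite{CSTV,STZ}, and measurable data were treated in \cite{PTZ}.

Jumps were introduced in \cite{KPZ}. The most general theory that we know is due to Possama\"i, Rodrigues and Saplaouras \cite{PRS1,PRS2}. They allow general jumps, provided that the characteristics of all the laws are absolutely continuous with respect to one fixed integrator. They work in $L^2$ spaces with exponential weights built from the Lipschitz coefficients. Their intrinsic characterization uses a modified minimality condition, in the spirit of \cite{PZ}, which reduces to \eqref{eq:minintro} under a further boundedness assumption \cite[Theorem 3.10 and Remark 3.11]{PRS2}.

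\subsection{Erratic horizon and singular drivers}

A horizon is called erratic when the problem may be ended by an unpredictable default $\tau$. Write $H_t=\ind_{\tau\le t}$. Under one probability, a BSDE stopped at $\tau$ is usually solved by reduction to a pre-default equation \cite{KLN,ALR}. Gennaro and Mastrolia \cite{GM} carried this method over to the 2BSDE
\[
Y_t=\xi+\int_{t\wedge\tau}^{T\wedge\tau}\Big(g_s(Y_s,Z_s,U_s)\,ds-Z_s\cdot dX^{c,\p}_s-U_s\,dH_s-dM^\p_s+dK^\p_s\Big),\qquad \p\in\cP_0 .
\]
(Our generator is the opposite of theirs.) They impose two conditions on the default. First, $\tau$ has the same conditional density under every $\p\in\cP_0$ and immersion holds, so that there is a single intensity $\lambda$. Second, the conditional expectations of $\int_t^T\lambda_s^{\hat p}ds$ are bounded for some $\hat p>1$.

The first condition excludes ambiguity about $\lambda$. The second excludes every default that is certain to occur by $T$, such as a uniform one, for which $\lambda_t=1/(T-t)$. The pre-default driver is then singular, and this case is left open in \cite[Remark 2.7]{GM}. Under one probability, singular drivers can destroy both existence and uniqueness \cite{JR}. Positive results for bounded data are given in \cite{JR,JMPR}.

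\subsection{Contribution: a threshold that does not involve the hazard}

\paragraph{Motivation.}
A failure may be certain to occur before a deadline while its date is unknown. Its intensity is also hard to estimate, since each path shows at most one default. One would therefore like conditions for well-posedness that do not refer to the size of the intensity or require it to be known.

\paragraph{Contribution and structure.}
We only assume that $\tau$ is totally inaccessible under each law. To describe the results, suppose that it has an intensity $\lambda^\p$. We ask that $g$ be Lipschitz in $y$, Lipschitz in $z$ (in the norm given by the volatility) with constant $(L+\eta^2\lambda^\p)^{1/2}$, and that its slope in $u$ lie in $[\delta\lambda^\p,L\lambda^\p]$, where $\delta\in\R$. Moments are taken uniformly over $\cP_0$, with the weight $\exp(\chi\int_0^{\cdot\wedge\tau}\lambda^\p_sds)$. Here $\chi\ge0$, and $\chi=0$ is allowed. Set
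\begin{equation}\label{eq:rho}
\varrho(p):=\frac1p+\frac{\eta^2}{2(p-1)},\qquad p>1 .
\end{equation}
We prove the following.
\begin{itemize}
\item If the data have moments of order $p$ and $\delta+\chi>\varrho(p)$, there is a solution with moments of every order $r<p$ (Theorem \ref{thm:exist}). The process $U$ does not depend on $\p$, and $K^\p$ satisfies \eqref{eq:minintro} without modification.
\item Comparison and uniqueness hold among solutions of order $r>1$ as soon as $\delta+\chi\ge\varrho(r)$, equality included (Theorem \ref{thm:comp}).
\item For all $\delta,\eta,\chi$, both inequalities are optimal already for a uniform default. Moreover, the order $r=p$ can fail even with a constant intensity (Theorem \ref{thm:sharp}).
\end{itemize}
The control problems of \cite{GM} have generators of the form $g_0(y,z)+\lambda u$ with $g_0$ Lipschitz. There $\delta=1$ and $\eta=0$, so every $p>1$ is allowed, without any weight. Under the hypotheses of \cite{GM} on $\lambda$, the threshold imposes no restriction (Corollary \ref{cor:GM}). Compared with \cite{PRS2}, we need no common integrator, we obtain the exact integrability threshold, and we keep \eqref{eq:minintro} for unbounded coefficients. On the other hand we treat one totally inaccessible jump, so our results do not contain theirs.

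Section \ref{sec:frame} gives the framework and Section \ref{sec:main} proves these statements. Section \ref{sec:control} treats a control problem. Measurability with respect to $\p$ is dealt with in Appendix \ref{app}.

\paragraph{Methodological contributions.}
We keep the auxiliary equation in the enlarged filtration and kill it at $\tau$. Its coefficients are then controlled by the compensator of $H$, whose tail is at most $e^{-x}$ under every law. This is the source of the term $1/p$ in \eqref{eq:rho}; the other term is familiar from $L^p$ estimates \cite{BDHPS}. Under one probability, the idea of trading exponential moments of the coefficients against moments of the data appears in \cite{BC,DT,ZLHF}. We also borrow the construction of the value function from \cite{NvH,PTZ,PRS1}, the use of linearization to prove minimality from \cite{STZ}, and the use of homogeneous solutions in counterexamples from \cite{JR}.

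Two steps depart from these works. We decompose the value process by a quasimartingale argument, in place of a nonlinear Doob--Meyer theorem \cite{Peng}. We obtain uniqueness at the critical exponent by averaging over the levels of the compensator.

\section{Mathematical framework and definitions}\label{sec:frame}

\subsection{Probabilistic framework}

Nothing after $\tau$ matters, so we stop the state there. Let $\Omega$ be the Polish space of pairs $\omega=(x,\vartheta)$, where $\vartheta\in(0,T]\cup\{\infty\}$ and $x:[0,T]\to\R^d$ is continuous, starts at $0$ and is constant after $\vartheta$. Set
\[
X(\omega)=x,\qquad \tau(\omega)=\vartheta,\qquad H_t=\ind_{\tau\le t},\qquad \cG_t=\sigma(X_s,H_s:\ s\le t),\qquad \cG_{T+}=\cG_T .
\]
Let $\omega^t\in\Omega$ be obtained by stopping $(X,H)$ at $t$. Under a probability $\p$, stochastic calculus refers to the usual augmentation $\mathbb G^\p=(\cG^\p_t)$ of $(\cG_{t+})$. We write $\p^t_\omega$ for a regular conditional law given $\cG_t$.

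Let $\cP^W_t$ be the set of laws under which, on $[t,T]$,
\[
dX_s=\mu^\p_sds+dX^{c,\p}_s,\qquad d\langle X\rangle_s=\hs_sds ,
\]
where $X^{c,\p}$ is a continuous local martingale. The matrix $\hs$ may be degenerate, and $\hs^\oplus$ denotes its pseudo-inverse. We are given sets $\cP(t,\omega)=\cP(t,\omega^t)\subset\cP^W_t$ of laws carried by $\{\omega':\omega'^t=\omega^t\}$. Put $\cP_t=\bigcup_\omega\cP(t,\omega)$. We assume that $\cP_0\neq\emptyset$ and, for every $t$, the following conditions from \cite{NvH}.
\begin{enumerate}[label=(P\arabic*)]
\item The set $\{(\omega,\p):\p\in\cP(t,\omega)\}$ is analytic.
\item If $\p\in\cP_0$, then $\p^t_\omega\in\cP(t,\omega)$ for $\p$-a.e.\ $\omega$.
\item If $\p\in\cP_0$ and $Q$ is a $\cG_t$-measurable kernel with $Q_\omega\in\cP(t,\omega)$ for $\p$-a.e.\ $\omega$, then $\p\otimes_tQ:=\int Q_\omega\,\p(d\omega)$ belongs to $\cP_0$.
\end{enumerate}
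We denote by $\cP_0(t,\p)$ and $\cP_0(t+,\p)$ the sets of laws in $\cP_0$ that agree with $\p$ on $\cG_t$ and on $\cG_{t+}$, respectively.

As in \cite{PRS1}, model-independent processes are adapted to the filtration $\widehat{\mathbb G}$ obtained by completing each $\cG_t$ universally, adding the $\cP_0$-polar sets, and taking right limits. If $\p'\in\cP_0(t+,\p)$, a $\widehat\cG_t$-measurable variable has a $\cG_{t+}$-measurable version under $(\p+\p')/2$. It therefore has the same law under $\p$ and $\p'$.

By \cite{Kar}, two c\`adl\`ag $\widehat{\mathbb G}$-adapted processes that are semimartingales under every $\p\in\cP_0$ have a $\widehat{\mathbb G}$-adapted bracket that does not depend on $\p$. In particular, $\hs$ can be chosen independently of $\p\in\cP_0$.

\subsection{The default time}

The following hypothesis is in force throughout. It is our only condition on $\tau$.

\begin{hypothesis}[Total inaccessibility]\label{hyp}
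For every $t$ and $\p\in\cP_t$, the compensator $A^\p$ of $H-H_t$ on $[t,T]$ is continuous.
\end{hypothesis}

The process $A^\p$ is constant after $\tau$. Since it need not have a density, we measure time with the clock $C^\p$ given by
\[
dC^\p_s=\ind_{s\le\tau}\,ds+dA^\p_s,\qquad dA^\p_s=\ell^\p_s\,dC^\p_s,\qquad \ell^\p\in[0,1].
\]
The densities $\mu^\p,\hs,\ell^\p$ are defined as limits of left difference quotients over intervals of length $1/n$, and as $0$ where there is no limit. If $\tau$ has an intensity, then $\ell^\p=\lambda^\p/(1+\lambda^\p)$. We drop the superscript $\p$ when the law is clear.

\medskip\noindent\textbf{Examples.}
\begin{enumerate}[label=(\arabic*)]
\item Start from a family of laws of a continuous semimartingale $X$ satisfying the analogue of (P1)--(P3). Take a predictable functional $\lambda\ge0$ of $X$ such that $s\mapsto\exp(-\int_t^s\lambda_udu)$ is continuous, possibly reaching $0$. Use it as the survival function of $\tau$ given $X$, and stop $X$ at $\tau$. This operation on laws is Borel and commutes with conditioning and pasting, and kernels can be lifted through it by measurable selection. Hence (P1)--(P3) are inherited. With an integrability condition on $\lambda$, this is the model of \cite{GM}.
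\item One may instead take all laws for which $(s,\mu^\p_s,\hs_s,\lambda^\p_s)$ stays in a given Borel set before default, in the manner of \cite{NN2}. For instance, $\lambda^\p_s$ may be any process with values in $[0,1/(T-s)]$.
\end{enumerate}

\subsection{Spaces}

We write $\|\cdot\|_r$ for the norm of $L^r(\p)$, $Y^*=\sup_s|Y_s|$, and $\cE$ for the stochastic exponential. Fix $\chi\ge0$ and put $w=w^\p:=e^{\chi A^\p}$. For $r>1$, $\mathbb S^r_\chi$ is the space of c\`adl\`ag $\widehat{\mathbb G}$-adapted processes $Y$ with
\[
\sup_{\p\in\cP_0}\|(wY)^*\|_r<\infty .
\]
We will use the inequality for dual predictable projections \cite[VI.100]{DM}: for predictable $\phi\ge0$ and $r\geq 1$,
\begin{equation}\label{eq:dual}
\E\Big[\Big(\int_0^T\phi\,dA\Big)^r\Big]\le r^r\,\E\big[\phi_\tau^r\ind_{\tau\le T}\big]=r^r\,\E\Big[\int_0^T\phi^r\,dA\Big].
\end{equation}

\subsection{Formulation and definition}

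The terminal condition $\xi$ is a real Borel function on $\Omega$. The process $\xi^a_t:=\xi(X_{\cdot\wedge t},t)$ is predictable, and $\xi=\xi^a_\tau$ on $\{\tau\le T\}$. The generator is a real Borel function $f(t,x,y,z,u,\Sigma,m,\ell)$, and we set
\[
F^\p_t(y,z,u):=f(t,X_{\cdot\wedge t},y,z,u,\hs_t,\mu^\p_t,\ell^\p_t).
\]

\begin{assumption}\label{ass}
There are constants $L,\eta\ge0$ and $\delta\in[-L,L]$ such that, the other arguments being fixed,
\begin{align*}
&|f(y,z,u)-f(y',z',u)|\le L(1-\ell)|y-y'|+\sqrt{(1-\ell)\big(L(1-\ell)+\eta^2\ell\big)}\;|\Sigma^{1/2}(z-z')|,\\
&\delta\ell\,(u-u')\le f(y,z,u)-f(y,z,u')\le L\ell\,(u-u')\qquad\text{for }u\ge u' .
\end{align*}
\end{assumption}

If there is an intensity, then $F\,dC=g\,dt$ with $g=(1+\lambda)F$, and these are the conditions on $g$ stated in the introduction. The Lipschitz condition of \cite{GM} corresponds to $\eta=0$ and $\delta=-L$. We say that the data are \emph{of order $p$} if
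\[
\mathcal N_p:=\sup_{\p\in\cP_0}\Big\|w_T|\xi|+\int_0^Tw_s|F^\p_s(0,0,0)|\,dC^\p_s\Big\|_p<\infty .
\]
The 2BSDE with erratic horizon is, for $t\in[0,T]$ and under every $\p\in\cP_0$,
\begin{equation}\label{eq:2bsde}
Y_t=\xi+\int_t^TF^\p_s(Y_s,Z_s,U_s)\,dC^\p_s-\int_t^TZ_s\cdot dX^{c,\p}_s-\int_t^TU_s\,dH_s-\int_t^TdM^\p_s+\int_t^TdK^\p_s .
\end{equation}

\begin{definition}\label{def}
A \emph{solution of order $r>1$} is a tuple $(Y,Z,U,(M^\p,K^\p)_{\p\in\cP_0})$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item $Y\in\mathbb S^r_\chi$, and $Z,U$ are $\widehat{\mathbb G}$-predictable.
\item $M^\p$ and $K^\p$ are c\`adl\`ag, null at $0$ and constant after $\tau$. The process $M^\p$ is a local martingale with $[M^\p,X]=0$ and $[M^\p,H]=0$. The process $K^\p$ is predictable, non-decreasing and integrable.
\item The integrals in \eqref{eq:2bsde} are well defined and \eqref{eq:2bsde} holds.
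\item For all $t$ and $\p\in\cP_0$,
\begin{equation}\label{eq:min}
\essinf_{\p'\in\cP_0(t+,\p)}\E^{\p'}\big[K^{\p'}_T-K^{\p'}_t\,\big|\,\cG_{t+}\big]=0,\qquad\p\text{-a.s.}
\end{equation}
\end{enumerate}
Two solutions are identified if, under each $\p$, they have the same $Y,M^\p,K^\p$, the same $\hs Z$ $dt$-a.e., and the same $U$ $dA$-a.e.
\end{definition}

Set $\bar\xi:=\xi\ind_{\tau>T}$ and $\Phi^\p_s(y,z):=F^\p_s(y,z,\xi^a_s-y)+\ell^\p_sy$. The auxiliary equation is
\begin{equation}\label{eq:aux}
\bar Y_t=\bar\xi+\int_t^T\Phi^\p_s(\bar Y_s,Z_s)\,dC^\p_s-\int_t^TZ_s\cdot dX^{c,\p}_s-\int_t^TdN^\p_s+\int_t^TdK^\p_s .
\end{equation}
Here and below, the letter $N$ denotes a local martingale with $[N,X]=0$.

\begin{lemma}\label{lem:red}
For every solution of \eqref{eq:2bsde} we have $U=\xi^a-Y_-$, $dA\otimes d\p$-a.e., and $\bar Y=Y(1-H)$ satisfies \eqref{eq:aux}. Conversely, let $\bar Y$ satisfy \eqref{eq:aux} with $K$ predictable, and vanish on $[\tau,T]$. Then
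\begin{equation}\label{eq:decomp}
Y=\bar Y+\xi H,\qquad U=(\xi^a-Y_-)\ind_{(0,\tau]},\qquad M=N+\int_0^\cdot\bar Y_-\,d(H-A)
\end{equation}
satisfy \eqref{eq:2bsde}, with $[M,X]=0$, $[M,H]=0$ and $d[M]\le d[N]$.
\end{lemma}

\begin{proof}
By Hypothesis \ref{hyp}, a predictable c\`adl\`ag process does not jump at $\tau$. Hence \eqref{eq:2bsde} gives $U_\tau=\xi^a_\tau-Y_{\tau-}$ on $\{\tau\le T\}$, and the first claim follows by compensation. As $F$ does not depend on $u$ where $\ell=0$, we get
\[
F(Y,Z,U)\,dC=\Phi(\bar Y,Z)\,dC-\bar Y\,dA .
\]
Together with $dY=d\bar Y+\xi^a\,dH$, this turns each equation into the other. For the converse, $\Delta N_\tau=-\bar Y_{\tau-}$, so $\Delta M_\tau=0$ and $d[N]=d[M]+\bar Y_-^2\,dH$.
\end{proof}

\section{Existence, uniqueness and comparison}\label{sec:main}

Assumption \ref{ass} holds throughout this section. Constants $c$ depend on $T,L,\delta,\eta,\chi$ and on the exponents involved, but not on $\p$. The letter $q$ denotes the exponent conjugate to $r$. The function $\varrho$ in \eqref{eq:rho} is continuous and decreasing, so a strict inequality $\delta+\chi>\varrho(r)$ survives a small decrease of $r$.

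\subsection{Estimates under a fixed probability}

Fix $\p\in\cP_t$. We work on $[t,T]$ and write $\E_\nu$ for the conditional expectation given $\cG^\p_\nu$. A predictable pair $(\beta,\theta)$ is \emph{admissible} if
\[
|\beta|\le L+1,\qquad \beta\le L(1-\ell)+(1-\delta)\ell,\qquad |\hs^{1/2}\theta|^2ds\le L\,ds+\eta^2dA .
\]
Its \emph{deflator} from a stopping time $\nu$ is
\[
D_{\nu,s}:=\exp\Big(\int_\nu^s\beta\,dC\Big)\,\cE\Big(\int_\nu^\cdot\theta\cdot dX^c\Big)_s .
\]
Given predictable $y,y',z,z'$, difference quotients and Assumption \ref{ass} provide an admissible pair with
\[
\big(\Phi(y,z)-\Phi(y',z')\big)\,dC=\beta\,(y-y')\,dC+\theta^\top\hs\,(z-z')\,ds .
\]
Thus a solution of \eqref{eq:aux}, or a difference of two solutions, satisfies a linear equation
\begin{equation}\label{eq:lin}
dy=-(\varphi+\beta y)\,dC-\theta^\top\hs z\,ds+z\cdot dX^c+dN-dk ,
\end{equation}
where $(\beta,\theta)$ is admissible and $k$ is predictable with finite variation. By It\^o's formula,
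\begin{equation}\label{eq:locmart}
D_{\nu,\cdot}\,y+\int_\nu^\cdot D_{\nu,s}\,(\varphi_s\,dC_s+dk_s)\quad\text{is a local martingale on }[\nu,T].
\end{equation}

\begin{lemma}\label{lem:defl}
Let $\nu\le\nu'$ be stopping times and $r>1$.
\begin{enumerate}[label=(\alph*)]
\item $\p(A_T\ge x)\le e^{-x}$ for $x\geq 0$.
\item If $\delta+\chi\ge\varrho(r)$, then $\E_\nu\big[(D_{\nu,\nu'}w_\nu/w_{\nu'})^q\ind_{\nu'<\tau}\big]\le c$.
\item If $\delta+\chi>\varrho(r)$, then $\E_\nu\big[\sup_{s\ge\nu}(D_{\nu,s}w_\nu/w_s)^q\big]\le c$.
\item If $A_{\nu'}-A_\nu\le n$, then each conditional moment of $\sup_{\nu\le s\le\nu'}(D_{\nu,s}+D_{\nu,s}^{-1})$ given $\cG^\p_\nu$ is bounded by a constant $c_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $d\big(e^A(1-H)\big)=-e^Ad(H-A)$, so $e^A(1-H)$ is a non-negative local martingale. On $\{\tau>t\}$ its supremum is $e^{A_T}$, because $A$ is continuous and stopped at $\tau$. The maximal inequality gives (a).

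The product $S_s=\cE(q\int_\nu^\cdot\theta\cdot dX^c)_s\,e^{A_s-A_\nu}(1-H_s)$ is also a non-negative local martingale, and $S_\nu\le1$. For a continuous local martingale $m$ we have $\cE(m)^q=\cE(qm)e^{q(q-1)\langle m\rangle/2}$. Moreover,
\[
\delta+\chi\ge\varrho(r)\iff q(1-\delta-\chi)+\tfrac12q(q-1)\eta^2\le1 .
\]
Under this condition, admissibility gives
\begin{equation}\label{eq:dom}
(D_{\nu,s}w_\nu/w_s)^q\,\ind_{s<\tau}\le c\,S_s ,
\end{equation}
and (b) follows.

For (c), apply \eqref{eq:dom} with a slightly larger exponent $q'>q$. The process $D_{\nu,\cdot}w_\nu/w$ is continuous and stopped at $\tau$. By the maximal inequality, its supremum exceeds $x>1$ with conditional probability at most $cx^{-q'}$, which gives (c). In (d), both $\int|\beta|\,dC$ and the bracket of $\int\theta\cdot dX^c$ are bounded on $[\nu,\nu']$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $y$ satisfy \eqref{eq:lin}, and set $\Xi:=(wy)^*+\int_t^Tw|\varphi|\,dC$.
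\begin{enumerate}[label=(\alph*)]
\item Suppose that $\delta+\chi>\varrho(r)$ and $\Xi+\int_t^Tw\,|dk|\in L^r$. Then \eqref{eq:locmart} is a uniformly integrable martingale. If moreover $k=0$, then for stopping times $\nu\le\nu'$
\begin{align}
|w_\nu y_\nu|^r&\le c\,\E_\nu\Big[\Big(w_{\nu'}|y_{\nu'}|+\int_\nu^{\nu'}w|\varphi|\,dC\Big)^r\Big],\label{eq:point}\\
\|(wy)^*\|_r&\le c\,\Big\|w_T|y_T|+\int_t^Tw|\varphi|\,dC\Big\|_r .\label{eq:sup}
\end{align}
\item If $k$ is non-decreasing and $1<r<\bar r$, then
\[
\Big\|\Big(\int_t^Tw^2\big(|\hs^{1/2}z|^2ds+d[N]\big)\Big)^{1/2}\Big\|_r+\Big\|\int_t^Tw\,dk\Big\|_r\le c\,\|\Xi\|_{\bar r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:defl}(c) and H\"older's inequality, the process \eqref{eq:locmart} has an integrable supremum. The conditional H\"older inequality then gives \eqref{eq:point}. For \eqref{eq:sup}, use \eqref{eq:point} with a slightly smaller exponent, and Doob's inequality.

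(b) We may assume $\Xi\in L^{\bar r}$. Let $\sigma_n=\inf\{s:A_s\ge n\}\wedge T$, $n\ge0$, and let $\mathbb Q_n$ have density $\cE(\int\ind_{(\sigma_n,\sigma_{n+1}]}\theta\cdot dX^c)_T$. The bracket in this exponential is at most $LT+\eta^2$. So all moments of the density and of its inverse are bounded uniformly in $n$. On $[\sigma_n,\sigma_{n+1}]$ we have
\[
S:=wy-(wy)_{\sigma_n}+\int_{\sigma_n}^\cdot w\big(\varphi+(\beta-\chi\ell)y\big)dC=m-\int_{\sigma_n}^\cdot w\,dk ,
\]
where $m=\int_{\sigma_n}^\cdot wz\cdot(dX^c-\hs\theta\,ds)+\int_{\sigma_n}^\cdot w\,dN$ is a $\mathbb Q_n$-local martingale. Also $S^*\le c\,\Xi\ind_{A_T\ge n}$.

Take $r<a<a'<\bar r$. After localization, the $\mathbb Q_n$-potential of $\int w\,dk$ is dominated by the conditional expectation of $2S^*$. Garsia's lemma \cite[VI.99]{DM} therefore bounds the $L^a(\mathbb Q_n)$ norm of $\int_{\sigma_n}^{\sigma_{n+1}}w\,dk$ by $2a\|S^*\|_{L^a(\mathbb Q_n)}$. The Burkholder--Davis--Gundy (BDG) inequality gives a similar bound for $[m]^{1/2}_{\sigma_{n+1}}$. Let $I_n$ be the sum of these two variables. By H\"older's inequality and Lemma \ref{lem:defl}(a),
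\[
\|I_n\|_r\le c\|I_n\|_{L^a(\mathbb Q_n)}\le c\|\Xi\ind_{A_T\ge n}\|_{a'}\le c\,e^{-n(1/a'-1/\bar r)}\|\Xi\|_{\bar r}.
\]
Summing over $n$ proves (b).
\end{proof}

\begin{lemma}\label{lem:bsde}
Let $\delta+\chi>\varrho(r)$ and $s\in(t,T]$. Let $\zeta$ be $\cG^\p_s$-measurable, with $w_s|\zeta|+\int_t^sw|\Phi(0,0)|\,dC\in L^r$. Then the BSDE
\begin{equation}\label{eq:bsde}
\cY_u=\zeta+\int_u^s\Phi(\cY,\cZ)\,dC-\int_u^s\cZ\cdot dX^c-\int_u^sdN,\qquad u\in[t,s],
\end{equation}
has a unique solution with $(w\cY)^*\in L^r$. We denote it by $\cY^\p(s,\zeta)$.
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{eq:sup}. Let $\sigma_n=\inf\{u:A_u\ge n\}\wedge s$. Let $\zeta^n$ and $\varphi^n$ be the truncations at $\pm n$ of $\zeta\ind_{A_s<n}$ and of $\Phi(0,0)\ind_{[t,\sigma_n]}$. Put $\Phi^n=\Phi-\Phi(0,0)+\varphi^n$. On $[t,\sigma_n]$ the clock is continuous and bounded, and
\[
|\Phi^n(y,z)-\Phi^n(y',z')|^2dC\le c\big(|y-y'|^2dC+|\hs^{1/2}(z-z')|^2du\big).
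\]
Consider the Picard map for $(\zeta^n,\Phi^n)$, defined by conditional expectation and Kunita--Watanabe decomposition. As in \cite{EH}, It\^o's formula shows that it is a contraction for the squared norm $\E\int_t^{\sigma_n}e^{\gamma C}(|y|^2dC+|\hs^{1/2}z|^2du)$ when $\gamma$ is large.

The fixed point $\cY^n$ is bounded, by \eqref{eq:locmart} and Lemma \ref{lem:defl}(d). Extended by zero after $\sigma_n$, it solves the equation with data $(\zeta^n,\Phi^n)$ on $[t,s]$, and $w\cY^n$ is bounded. The difference $\cY^n-\cY^{n'}$ satisfies \eqref{eq:lin} with $k=0$ and $\varphi=\varphi^n-\varphi^{n'}$. By dominated convergence and Lemma \ref{lem:est}, $(\cY^n)$ is Cauchy for $\|(w\,\cdot)^*\|_r$, and $(\cZ^n,N^n)$ is Cauchy for the norm in part (b) with any exponent in $(1,r)$. The limit solves \eqref{eq:bsde}.
\end{proof}

\subsection{Existence via an auxiliary 2BSDE}\label{sec:exist}

In this subsection the data are of order $p>1$ and $\delta+\chi>\varrho(p)$. For $\p\in\cP_t$ put
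\[
\Theta^\p:=w_T|\bar\xi|+\int_t^Tw\,|\Phi^\p(0,0)|\,dC .
\]
Since $|\Phi(0,0)|\le|F(0,0,0)|+L\ell|\xi^a|$, inequality \eqref{eq:dual} gives $\|\Theta^\p\|_p\le c\,\mathcal N_p$ for $\p\in\cP_0$. For $t<T$ and $\p\in\cP_t$ with $\Theta^\p\in L^p(\p)$, let $\cY^\p:=\cY^\p(T,\bar\xi)$ and $v_t(\p):=\E^\p[\cY^\p_t]$. For the other $\p\in\cP_t$ let $v_t(\p):=-\infty$. By \eqref{eq:point}, $\cY^\p$ vanishes on $[\tau,T]$.

The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:meas}
Let $t<T$ and $\p\in\cP_0$.
\begin{enumerate}[label=(\alph*)]
\item The function $v_t$ is Borel on $\cP_t$.
\item $v_t(\p^t_\omega)=\E^\p[\cY^\p_t|\cG_t](\omega)$ for $\p$-a.e.\ $\omega$.
\item Let $\p'\in\cP_0(t,\p)$ and $\zeta=\E^{\p'}[\cY^{\p'}_t|\cG_t]$. Then $A,C,\Phi$ have common versions under $\p$ and $\p'$ on $[0,t]$. The processes $\cY^{\p'}$ and $\cY^\p(t,\zeta)$ have a common $(\cG_{u+})$-adapted version on $[0,t)$.
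\item Let $\p_1,\p_2\in\cP_0(t,\p)$ and $B\in\cG_t$. Then $\p_3:=\p_1(\cdot\cap B)+\p_2(\cdot\cap B^c)$ belongs to $\cP_0(t,\p)$. If a process is a special semimartingale under these three laws, the increments after $t$ of its predictable finite variation part under $\p_3$ are those under $\p_1$ on $B$, and those under $\p_2$ on $B^c$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Existence]\label{thm:exist}
Let (P1)--(P3), Hypothesis \ref{hyp} and Assumption \ref{ass} hold. Suppose that the data are of order $p>1$ and that
\[
\delta+\chi>\frac1p+\frac{\eta^2}{2(p-1)} .
\]
Then \eqref{eq:2bsde} has a solution which is of order $r$ for every $r\in(1,p)$. For every $\p\in\cP_0$ it satisfies
\begin{equation}\label{eq:rep}
Y_t=\xi H_t+\esssup_{\p'\in\cP_0(t+,\p)}\cY^{\p'}_t\quad\p\text{-a.s.},\qquad U=(\xi^a-Y_-)\ind_{(0,\tau]},
\end{equation}
and
\begin{multline}\label{eq:bound}
\E^\p\Big[\big((wY)^*\big)^r+\Big(\int_0^Tw^2\big(|\hs^{1/2}Z|^2ds+d[M^\p]\big)\Big)^{r/2}\\
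+\int_0^T|wU|^rdA+\Big(\int_0^Tw\,dK^\p\Big)^r\Big]\le c\,\mathcal N_p^r .
\end{multline}
\end{theorem}

\begin{proof}
We solve the auxiliary equation \eqref{eq:aux} and then apply Lemma \ref{lem:red}. Fix $\p\in\cP_0$ and $r\in(1,p)$ with $\delta+\chi>\varrho(r)$; smaller exponents follow from these. Let $\pi_n=\{iT2^{-n}:0\le i\le2^n\}$ and $\mathbb D=\bigcup_n\pi_n$.

\medskip\noindent\textit{Step 1. The value function.} Set $V_T=\bar\xi$ and, for $t\in\mathbb D\setminus\{T\}$,
\[
V_t(\omega):=\sup_{Q\in\cP(t,\omega)}v_t(Q).
\]
The supremum of a Borel function over the sections of an analytic set is universally measurable, and it has universally measurable almost optimal selectors \cite[Propositions 7.47 and 7.50]{BS}. By (P1) and Lemma \ref{lem:meas}(a), $V_t$ is therefore a universally measurable function of $\omega^t$. Moreover there are selectors $Q^j_\omega\in\cP(t,\omega)$, depending only on $\omega^t$, with $v_t(Q^j)\ge(V_t-1/j)\wedge j$ wherever $\cP(t,\omega)\ne\emptyset$. By (P2) and Lemma \ref{lem:meas}(b),
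\begin{equation}\label{eq:Vge}
V_t\ge\E^{\p'}[\cY^{\p'}_t|\cG_t]\quad\p'\text{-a.s.},\qquad\p'\in\cP_0 .
\end{equation}
After a modification on a $\p$-null set, $Q^j$ is $\cG_t$-measurable. Then $\p^{t,j}:=\p\otimes_tQ^j$ belongs to $\cP_0(t,\p)$, and
\[
\zeta^j_t:=\E^{\p^{t,j}}\big[\cY^{\p^{t,j}}_t\big|\cG_t\big]=v_t(Q^j)\longrightarrow V_t\qquad\p\text{-a.s.}
\]
For $t=T$ we take $\p^{T,j}=\p$ and $\zeta^j_T=\bar\xi$.

Define $S_t:=\esssup_{\p'\in\cP_0(t,\p)}\E^{\p'}[(\Theta^{\p'})^p|\cG_t]$. By Lemma \ref{lem:meas}(c) and (d), applied to $X$ and $H$, the family in this supremum is directed upwards. Since $\cP_0(t,\p)$ decreases with $t$, monotone convergence shows that $S$ is a $\p$-supermartingale, with $S_0\le c\,\mathcal N_p^p$. By \eqref{eq:point} we have $|w_t\zeta^j_t|^p\le cS_t$. Hence $|w_tV_t|^p\le cS_t$, and $w_t\zeta^j_t\to w_tV_t$ in $L^p$. The weak maximal inequality for $S$ gives
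\begin{equation}\label{eq:Vstar}
\|\widehat V\|_{\bar r}\le c\,\mathcal N_p\quad\text{for all }\bar r<p,\qquad\text{where }\widehat V:=\sup_{t\in\mathbb D}w_t|V_t| .
\end{equation}
By Lemma \ref{lem:meas}(c) and \eqref{eq:sup}, for $s\in\mathbb D$ and $u<s$,
\begin{equation}\label{eq:approx}
\cY^{\p^{s,j}}_u=\cY^\p_u(s,\zeta^j_s)\longrightarrow\cY^\p_u(s,V_s)\quad\text{in }L^p(\p).
\end{equation}
Combining this with \eqref{eq:Vge} for $\p'=\p^{s,j}$, we obtain
\begin{equation}\label{eq:dpp}
\E^\p\big[\cY^\p_t(s,V_s)\,\big|\,\cG_t\big]\le V_t,\qquad t<s\text{ in }\mathbb D .
\end{equation}

\noindent\textit{Step 2. Semimartingale decomposition.} Write $\pi_n=\{t_i\}$. Define $Y^n:=\cY^\p(t_{i+1},V_{t_{i+1}})$ on $[t_i,t_{i+1})$, and $Y^n_T:=\bar\xi$. By \eqref{eq:point}, $|w_uY^n_u|^r\le c\,\E_u[(\widehat V+\Theta^\p)^r]$. By Doob's inequality, $(wY^n)^*$ is bounded in $L^{\bar r}$ uniformly in $n$, for $r<\bar r<p$.

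For $i\ge1$, the variable $k_i:=\E[V_{t_i}-Y^n_{t_i}|\cG_{t_i-}]$ is non-negative by \eqref{eq:dpp}. The process $(Y^n_{t_i}-V_{t_i}+k_i)\ind_{[t_i,T]}$ is a martingale whose bracket with $X$ vanishes. Thus $Y^n$ satisfies \eqref{eq:aux} under $\p$, with some $Z^n,N^n$ and with the predictable non-decreasing process $K^n=\sum_ik_i\ind_{[t_i,T]}$. Lemma \ref{lem:est}(b) bounds $K^n_T$ and $(\int_0^T|\hs^{1/2}Z^n|^2ds)^{1/2}$ in $L^r$. Furthermore,
\[
\int_0^T|\Phi(Y^n,Z^n)|\,dC\le\Theta^\p+c\,C_T(Y^n)^*+c\Big(C_T\int_0^T|\hs^{1/2}Z^n|^2ds\Big)^{1/2},
\]
which is bounded in $L^1$ because $C_T$ has all moments. Now
\[
e_i:=V_{t_i}-\E[V_{t_{i+1}}|\cG_{t_i}]=\big(V_{t_i}-\E[Y^n_{t_i}|\cG_{t_i}]\big)+\E\Big[\int_{t_i}^{t_{i+1}}\Phi(Y^n,Z^n)\,dC\,\Big|\,\cG_{t_i}\Big].
\]
The first term on the right is non-negative. Its mean is $\E[k_i]$ for $i\ge1$, and is bounded in $n$ for $i=0$. Hence $\sup_n\sum_i\E|e_i|<\infty$.

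As in Rao's decomposition \cite{Rao}, the variables $\E[V_T^\pm+\sum_{t_i\ge t}e_i^\pm|\cG_t]$ increase with $n$ to two non-negative supermartingales indexed by $\mathbb D$, whose difference is $V$. So, $\p$-a.s., $V$ has finite right and left limits along $\mathbb D$. As $\p$ is arbitrary, this holds outside a polar set. Put $\bar Y=0$ on that set, and elsewhere
\[
\bar Y_t:=\lim_{s\in\mathbb D,\ s>t,\ s\to t}V_s\quad(t<T),\qquad\bar Y_T:=\bar\xi .
\]
The process $\bar Y$ is c\`adl\`ag and $\widehat{\mathbb G}$-adapted, and $(w\bar Y)^*\le\widehat V$. It vanishes on $[\tau,T]$, because $\zeta^j_t=0$ on $\{\tau\le t\}$. Under each $\p$ it is a difference of two c\`adl\`ag supermartingales, hence a special semimartingale.

Let $Z:=\hs^\oplus\,d[\bar Y,X]/dt$, computed from the pathwise bracket. It does not depend on $\p$, and it is a version of the Kunita--Watanabe integrand of the continuous martingale part of $\bar Y$. Therefore \eqref{eq:aux} holds with a predictable c\`adl\`ag process $K=K^\p$ of finite variation, null at $0$ and constant after $\tau$.

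\medskip\noindent\textit{Step 3. Convergence at stopping times.} We claim that, for every stopping time $\nu\le T$,
\begin{equation}\label{eq:conv}
Y^n_\nu\longrightarrow\bar Y_\nu\quad\text{in }L^r .
\end{equation}
Let $\nu_n$ be the first point of $\pi_n$ strictly after $\nu$, with $\nu_n=T$ if $\nu=T$. On $[\nu,\nu_n]$, subtract $y^0:=\bar Y_\nu w_\nu/w$ from the BSDE solution that defines $Y^n$. The difference satisfies \eqref{eq:lin} with $k=0$ and $\varphi=\Phi(y^0,0)-\chi\ell y^0$. By \eqref{eq:point},
\[
\|Y^n_\nu-\bar Y_\nu\|_r\le c\,\Big\||w_{\nu_n}V_{\nu_n}-w_\nu\bar Y_\nu|+\int_\nu^{\nu_n}\big(w|\Phi(0,0)|+\widehat V\big)dC\Big\|_r .
\]
The variable on the right tends to $0$ a.s. It is dominated by $\Theta^\p+\widehat V(2+C_T)\in L^r$. This proves \eqref{eq:conv}.

\medskip\noindent\textit{Step 4. The process $K$ is non-decreasing.} Predictable c\`adl\`ag processes are locally bounded. So it suffices to work up to a stopping time $\sigma$ such that $C_\sigma$ and the variation of $K$ on $[0,\sigma]$ are bounded by a constant $b$.

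The difference $\Delta^n=\bar Y-Y^n$ satisfies \eqref{eq:lin} with $\varphi=0$ and $k=K-K^n$. Let $D^n$ be its deflator. By Lemma \ref{lem:defl}(d), \eqref{eq:locmart} is a true martingale up to $\sigma$. Fix $u<u'$, a set $B\in\cG^\p_{u\wedge\sigma}$, and a subdivision $u=u_0<\dots<u_m=u'$. Put $\sigma_j=u_j\wedge\sigma$. Since $K^n$ is non-decreasing,
\[
\E\Big[\ind_B\int_{\sigma_j}^{\sigma_{j+1}}D^n_{\sigma_j,s}\,dK_s\Big]\ge\E\Big[\ind_B\big(\Delta^n_{\sigma_j}-D^n_{\sigma_j,\sigma_{j+1}}\Delta^n_{\sigma_{j+1}}\big)\Big].
\]
The right side tends to $0$ as $n\to\infty$, by \eqref{eq:conv} and Lemma \ref{lem:defl}(d). Summing over $j$ gives
\[
\E\big[\ind_B(K_{u'\wedge\sigma}-K_{u\wedge\sigma})\big]\ge-b\,\sup_n\E[\varepsilon^n],\qquad\varepsilon^n:=\max_j\sup_{\sigma_j\le s\le\sigma_{j+1}}|D^n_{\sigma_j,s}-1| .
\]
The moments of $\widehat D^n:=\sup_{s\le s'\le\sigma}D^n_{s,s'}$ are bounded uniformly in $n$. From $dD=D(\beta\,dC+\theta\cdot dX^c)$ and the BDG inequality,
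\[
\E[(\varepsilon^n)^4]\le c_b\,\E\Big[(\widehat D^n)^4\sum_j(C_{\sigma_{j+1}}-C_{\sigma_j})^2\Big]\le c_b\,\big\|\max_j(C_{\sigma_{j+1}}-C_{\sigma_j})\big\|_2 .
\]
Since $C$ is continuous, this tends to $0$ with the mesh of the subdivision. Hence $K_{\cdot\wedge\sigma}$ is a submartingale. It is predictable and of finite variation, so it is non-decreasing by uniqueness of the Doob--Meyer decomposition.

Lemma \ref{lem:est}(b) and \eqref{eq:Vstar} now bound $Z,N,K$ uniformly in $\p$. Define $Y,U,M$ by \eqref{eq:decomp}. Then \eqref{eq:2bsde} holds by Lemma \ref{lem:red}. The estimate \eqref{eq:bound} follows, using $\E\int_0^T|wU|^rdA=\E[|w_\tau(\xi-\bar Y_{\tau-})|^r\ind_{\tau\le T}]$.

\medskip\noindent\textit{Step 5. Representation and minimality.} The case $t=T$ is trivial, so let $t<T$. Under any $\p'\in\cP_0$, Lemma \ref{lem:est}(a) applied to $\bar Y-\cY^{\p'}$ gives a deflator $D$ with
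\begin{equation}\label{eq:gap}
\bar Y_t-\cY^{\p'}_t=\E^{\p'}\Big[\int_t^TD_{t,s}\,dK^{\p'}_s\,\Big|\,\cG_{t+}\Big]\ge0 .
\end{equation}
By \eqref{eq:conv} with $\nu=t$ and by \eqref{eq:approx}, there are $\p_n\in\cP_0(t+,\p)$ such that $\cY^{\p_n}_t\to\bar Y_t$ in $L^1(\p)$. This proves \eqref{eq:rep}.

Since $\E^{\p'}[C_T]\le T+1$, we have $\E^{\p'}[\sup_s|\log D_{t,s}|]\le c$. Fix $\epsilon\in(0,1)$ and split according to whether $\inf_sD_{t,s}\ge\epsilon$. By \eqref{eq:gap}, \eqref{eq:bound} and H\"older's inequality,
\[
\E^{\p_n}[K^{\p_n}_T-K^{\p_n}_t]\le\frac1\epsilon\,\E^\p[\bar Y_t-\cY^{\p_n}_t]+\frac{c\,\mathcal N_p}{|\log\epsilon|^{1/q}} .
\]
Letting $n\to\infty$ and then $\epsilon\to0$, we get
\begin{equation}\label{eq:strongmin}
\inf_{\p'\in\cP_0(t+,\p)}\E^{\p'}[K^{\p'}_T-K^{\p'}_t]=0 ,
\end{equation}
which implies \eqref{eq:min}.
\end{proof}

\subsection{Comparison and uniqueness up to the critical exponent}

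The next result requires no integrability of the data. Its proof compares two solutions directly, because the BSDE \eqref{eq:bsde} may have no solution of the required order at the critical exponent.

\begin{theorem}[Comparison and uniqueness]\label{thm:comp}
Let (P1)--(P3) and Hypothesis \ref{hyp} hold, and let $f,f'$ satisfy Assumption \ref{ass} with the same constants. Let $r>1$ satisfy $\delta+\chi\ge\varrho(r)$. Consider solutions $(Y,Z,\dots)$ and $(Y',Z',\dots)$ of order $r$, with data $(\xi,f)$ and $(\xi',f')$. Suppose that, under every $\p\in\cP_0$,
\[
\bar\xi\le\bar\xi'\ \text{ a.s.},\qquad F^\p(Y,Z,\xi^a-Y)\le F'^{\,\p}(Y,Z,\xi'^a-Y)\quad dC\otimes d\p\text{-a.e.}
\]
Then $Y\le Y'$ before $\tau$, quasi-surely. In particular:
\begin{enumerate}[label=(\roman*)]
\item the 2BSDE \eqref{eq:2bsde} has at most one solution of order $r$;
\item if $\delta\ge0$, $f\le f'$ and $\xi\le\xi'$ quasi-surely, then $Y\le Y'$ on $[0,T]$.
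\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\p\in\cP_0$.

\medskip\noindent\textit{Step 1. Condition \eqref{eq:min} implies \eqref{eq:strongmin} for all but countably many $t$.} The subspaces $L^2(\cG_{t+})\ominus L^2(\cG_t)$ of the separable space $L^2(\p)$ are mutually orthogonal. Hence, outside a countable set of times, $\cG_{t+}$ and $\cG_t$ differ only by $\p$-null sets. Fix such a $t$.

Let $\p_1,\p_2\in\cP_0(t+,\p)$ and $\kappa_i=\E^{\p_i}[K^{\p_i}_T-K^{\p_i}_t|\cG_{t+}]$. Choose $B\in\cG_t$ equal to $\{\kappa_1\le\kappa_2\}$ up to a $\p$-null set. That null set belongs to $\cG_{t+}$, so it is also null for $\p_1$ and $\p_2$. The law $\p_3$ of Lemma \ref{lem:meas}(d) lies in $\cP_0(t+,\p)$. Applying that statement, whose proof does not involve the data, to $X$, $H$ and $\bar Y$ gives $\kappa_3=\kappa_1\wedge\kappa_2$. The family in \eqref{eq:min} is thus directed downwards. By monotone convergence there are $\p_n\in\cP_0(t+,\p)$ with
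\[
\epsilon_n:=\E^{\p_n}[K^{\p_n}_T-K^{\p_n}_t]\longrightarrow0 .
\]

\noindent\textit{Step 2. Localization.} We work under $\p_n$. By Lemma \ref{lem:red}, $\Delta=\bar Y-\bar Y'$ satisfies \eqref{eq:lin} with $\varphi\le0$ and $k=K-K'$. Moreover $\Delta^+$ vanishes at $T$ and on $[\tau,T]$. Let $R:=\sup_{\p'\in\cP_0}\|(w\Delta)^*\|_{L^r(\p')}<\infty$. For $0<x\le m$ and $b>1$ put
\[
\sigma_x=\inf\{s\ge t:A_s-A_t\ge x\}\wedge T,\qquad\nu=\sigma_x\wedge\inf\{s\ge t:D_{t,s}\ge b\}.
\]
Up to $\nu$ the deflator is at most $b$, so \eqref{eq:locmart} shows that $D_{t,\cdot}\Delta+\int_t^\cdot D_{t,s}\,dK_s$ is a submartingale on $[t,\nu]$. Consequently
\begin{equation}\label{eq:three}
\E^\p[\Delta_t^+]=\E^{\p_n}[\Delta^+_t]\le b\,\epsilon_n+\E^{\p_n}\big[D_{t,\sigma_x}\Delta^+_{\sigma_x}\big]+b\,\E^{\p_n}\big[\Delta^*\ind_{\nu<\sigma_x}\big].
\end{equation}
By Lemma \ref{lem:defl}(d), $\p_n(\nu<\sigma_x)\le c_mb^{-2q}$, so the last term is at most $c_mR/b$. By Lemma \ref{lem:defl}(b), the middle term is at most $c\,\|(w\Delta^+)_{\sigma_x}\|_{L^r(\p_n)}$.

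\medskip\noindent\textit{Step 3. Choice of the level $x$.} A change of time and the compensation formula give
\[
\int_0^\infty\E^{\p_n}\big[(w\Delta^+)^r_{\sigma_x}\big]dx=\E^{\p_n}\int_t^T(w_s\Delta^+_{s-})^r\,dA_s=\E^{\p_n}\int_t^T(w_s\Delta^+_{s-})^r\,dH_s\le R^r .
\]
So for each $n$ there is an $x\in(0,m]$ for which the integrand on the left is at most $R^r/m$. With this choice, \eqref{eq:three} becomes
\[
\E^\p[\Delta_t^+]\le b\,\epsilon_n+c\,R\,m^{-1/r}+c_mR/b .
\]
Let $n\to\infty$, then $b\to\infty$, then $m\to\infty$. We obtain $\Delta_t\le0$ for a dense set of times, and for all times by right-continuity.

For (i), we get $Y=Y'$. The bracket $[Y,X]$ determines $\hs Z$, Lemma \ref{lem:red} determines $U$, and the canonical decomposition determines $K^\p$ and $M^\p$. For (ii), $\xi\le\xi'$ gives $\xi^a\le\xi'^a$, $dA\otimes d\p$-a.e., and $f$ is non-decreasing in $u$. After $\tau$ we have $Y=\xi\le\xi'=Y'$.
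\end{proof}

The solution of Theorem \ref{thm:exist} is therefore unique among solutions of any order $r<p$ with $\delta+\chi\ge\varrho(r)$, and such orders exist. In the setting of \cite{GM}, no condition on $\delta$ remains.

\begin{corollary}\label{cor:GM}
Suppose that $A^\p=\int_0^{\cdot\wedge\tau}\lambda^\p_sds$ and that, for some $\hat p>1$, the variables $\E^\p_\nu[\int_\nu^T(\lambda^\p_s)^{\hat p}ds]$ are bounded uniformly in the stopping time $\nu$ and in $\p\in\cP_0$. Let Assumption \ref{ass} hold with $\eta=0$ and any $\delta$. Take $\chi=0$ and data of order $p>1$. Then there is a solution of every order $r\in(1,p)$, and it is the only solution of any order $r>1$.
\end{corollary}

\begin{proof}
By the energy inequality \cite[VI.105]{DM}, $\int_0^T\lambda^{\hat p}ds$ has an exponential moment, uniformly in $\p$. Since $A_T\le T^{1-1/\hat p}(\int_0^T\lambda^{\hat p}ds)^{1/\hat p}$, every exponential moment of $A_T$ is bounded over $\cP_0$. By H\"older's inequality, replacing $\chi=0$ by $\chi=L+1$ lowers the order of the data, and of any solution, by an arbitrarily small amount. For this weight $\delta+\chi\ge1>\varrho$, so Theorems \ref{thm:exist} and \ref{thm:comp} apply.
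\end{proof}

\subsection{Sharpness of the conditions}

In the \emph{uniform model}, $d=T=1$ and $\cP_0$ consists of a single law, under which $X$ is a Brownian motion stopped at an independent time $\tau$, uniform on $(0,1)$. This is Example (1) with $\lambda_t=1/(1-t)$. We have $A=\Lambda_{\cdot\wedge\tau}$, where $\Lambda_t=-\log(1-t)$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\delta\in\R$, $\eta,\chi\ge0$ and $p,r>1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\delta+\chi<\varrho(r)$. In the uniform model there is a linear generator, satisfying Assumption \ref{ass} with these $\delta,\eta$, for which the 2BSDE with $\xi=0$ has infinitely many solutions of order $r$.
\item Suppose that $\delta+\chi\le\varrho(p)$. In the uniform model there are data of order $p$, satisfying Assumption \ref{ass} with these $\delta,\eta$, for which the 2BSDE is well posed in no order. More precisely, there is no solution of order $r'>1$ if $\delta+\chi\ge\varrho(r')$, and for every other $r'>1$ there are none or infinitely many.
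\item There is a family of laws with $\lambda\equiv1$, and data of order $p$ with $f=\ell u$, for which the 2BSDE has no solution of order $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), take $\xi=0$ and $f=\ell(\delta u+\psi_t)+\eta\sqrt{\ell(1-\ell)\Sigma}\,z$. Before default this means
\[
F\,dC=\big(\lambda(\delta u+\psi)+\eta\sqrt\lambda\,z\big)\,dt .
\]
As there is only one law, \eqref{eq:min} says that $K=0$. Let $B=\int_0^\cdot\sqrt\lambda\,dX$, so that $\langle B\rangle=A$. For $a>1$ put $\gamma=\eta/(a-1)$ and
\[
y^{(a)}:=\cE(\gamma B)\,e^{(\delta-\eta\gamma)A}.
\]
Before $\tau$ this is a Borel function of $(t,X_{\cdot\wedge t})$, by integration by parts. For $m>1$,
\begin{equation}\label{eq:h}
(wy^{(a)})^m=\cE(m\gamma B)\,e^{h(m)A},\qquad h(m)=m\Big(\delta+\chi-\eta\gamma+\frac{m-1}2\gamma^2\Big),
\end{equation}
and $h(a)=1+a(\delta+\chi-\varrho(a))$.

\medskip
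(i) Take $\psi=0$ and $a=r$. By It\^o's formula,
\[
Y=y^{(r)}(1-H),\qquad Z=\gamma\sqrt\lambda\,Y_-,\qquad U=-Y_-,\qquad M=K=0
\]
satisfy \eqref{eq:2bsde}; here $Y_1=0$ because $\tau<1$. Since $h(r)<1$, we have $h(m)\le1$ for some $m>r$. By \eqref{eq:h}, $(wY)^m$ is dominated by the non-negative local martingale $\cE(m\gamma B)e^A(1-H)$. The maximal inequality gives $(wY)^*\in L^r$. Every multiple of this tuple is a solution of order $r$.

\medskip
(ii) Take $a=p$ and $\psi=y^{(p)}/(1+\Lambda)$ before default. Since $h(p)\le1$, \eqref{eq:h} gives $\E[(wy^{(p)})^p_t\ind_{t<\tau}]\le1$. Hence
\[
\E\int_0^1(w\psi)^p\,dA\le\int_0^\infty(1+x)^{-p}dx<\infty ,
\]
and the data are of order $p$ by \eqref{eq:dual}.

Let $Y$ be a solution of order $r'$. Then $Y=\bar Y$ satisfies \eqref{eq:lin} with $\varphi=\ell\psi$, $k=0$ and deflator $D_{0,\cdot}=e^{(1-\delta)A}\cE(\eta B)$. On $[0,t]$ with $t<1$ the process $A$ is bounded, so \eqref{eq:locmart} is a martingale. Moreover $D_{0,\cdot}\,y^{(p)}=e^A\cE((\eta+\gamma)B)$, so that $\E[D_{0,s}y^{(p)}_s\ind_{s<\tau}]=1$ by independence. Therefore
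\[
\E[D_{0,t}Y_t]=\E[Y_0]-\log(1+\Lambda_t)\longrightarrow-\infty\qquad\text{as }t\uparrow1 .
\]
If $\delta+\chi\ge\varrho(r')$, Lemma \ref{lem:defl}(b) bounds the left side in absolute value by $c\|(wY)^*\|_{r'}$, a contradiction. If $\delta+\chi<\varrho(r')$, any solution from (i) can be added to $Y$.

\medskip
(iii) In Example (1), take $d=1$, $\lambda=1$, and all laws of continuous local martingales with $\hs>0$; see \cite{NvH} for (P1)--(P3). The weight $w$ is bounded and plays no role. Let $\xi$ be a Borel version of $\cE(X)_T^{1/p}$, defined with the pathwise bracket. Then $\E^\p[\xi^p]\le1$ for all $\p$. The processes
\[
Y=\cE(X)^{1/p},\qquad Z=Y/p,\qquad U=M=0,\qquad K=\frac{p-1}{2p^2}\int_0^\cdot Y\,d\langle X\rangle
\]
satisfy \eqref{eq:2bsde}, and $\E^\p[K_T]\le1$. By the maximal inequality, $Y\in\mathbb S^{r'}_\chi$ for every $r'<p$. Follow $\p$ until time $t+\epsilon$ and use $\hs=\epsilon$ afterwards. Under this law the mean of $K_T-K_t$ is at most $\E^\p[K_{t+\epsilon}-K_t]+T\epsilon$, so \eqref{eq:min} holds.

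By Theorem \ref{thm:comp} with $\delta=1$ and $\eta=0$, a solution of order $p$ would have to be this one. Under the law with $\hs=n$, however, $(Y^*)^p$ is distributed as $\sup_{s\le n(\tau\wedge T)}\cE(W)_s$, where $W$ is a Brownian motion independent of $\tau$. As $n\to\infty$ this increases to $\sup_s\cE(W)_s$, which has tail $1/x$ and is not integrable. Thus $Y\notin\mathbb S^p_\chi$.
\end{proof}

\begin{remark}
The existence theorem of \cite{GM} is stated with $r=p=2$. The model in (iii) has an independent exponential default, and for $p=2$ its value process is not in $\mathbb S^2_\chi$. That endpoint therefore needs a further assumption, such as the maximal conditions on the data used in \cite{STZ,PTZ,PRS2}.
\end{remark}

\section{Application to stochastic control in erratic environments}\label{sec:control}

\subsection{A model with controlled default hazard}

Take $\chi=\eta=0$. An agent chooses a law $\p\in\cP_0$, which fixes the volatility and a baseline hazard. She also chooses a $\mathbb G^\p$-predictable action $\alpha$ with values in a compact metric space $\mathsf A$. Let $b,\kappa,\mathsf c$ be bounded Borel functions of $(t,X_{\cdot\wedge t},a)$, continuous in $a$, with values in $\R^d$, $[\delta,\infty)$ and $\R$ respectively, where $\delta>0$. Set
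\[
\mathcal D^\alpha:=\cE\Big(\int_0^\cdot(\hs^{1/2})^\oplus b(\alpha)\cdot dX^{c,\p}+\int_0^\cdot(\kappa(\alpha)-1)\,d(H-A^\p)\Big).
\]
Up to the bounded factor $1+(\kappa_\tau(\alpha_\tau)-1)H$, this is the deflator of an admissible pair with $\beta=(1-\kappa)\ell$, for $L$ large enough. By Lemma \ref{lem:defl}(c), $(\mathcal D^\alpha)^*$ is bounded in $L^q$, uniformly in $(\p,\alpha)$, whenever $r>1$ and $r\delta>1$.

Hence $d\p^\alpha=\mathcal D^\alpha_T\,d\p$ defines a probability equivalent to $\p$, even if the hazard explodes. Under $\p^\alpha$, $X$ has drift $\mu^\p+\hs^{1/2}b(\alpha)$ and $H$ has compensator $\int\kappa(\alpha)\,dA^\p$. The agent's value is
\[
\overline V_0:=\sup_{\p\in\cP_0}\sup_\alpha J(\p,\alpha),\qquad J(\p,\alpha):=\E^{\p^\alpha}\Big[\xi-\int_0^{T\wedge\tau}\mathsf c_s(\alpha_s)\,ds\Big].
\]

\subsection{From the control problem to the 2BSDE}

Define
\[
f^a:=(1-\ell)\big(b(a)\cdot\Sigma^{1/2}z-\mathsf c(a)\big)+\ell\,\kappa(a)\,u,\qquad f:=\max_{a\in\mathsf A}f^a .
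\]

\begin{theorem}\label{thm:control}
In the model above, suppose that $\sup_{\p\in\cP_0}\E^\p|\xi|^p<\infty$ for some $p>1$ with $p\delta>1$. Let $(Y,Z,U,M,K)$ be the solution given by Theorem \ref{thm:exist}. Then
\[
\overline V_0=\sup_{\p\in\cP_0}\E^\p[Y_0].
\]
A pair $(\p,\alpha)$ is optimal if and only if
\begin{enumerate}[label=(\roman*)]
\item $\alpha$ attains the maximum in $F^\p(Y,Z,U)$, $dC\otimes d\p$-a.e.;
\item $K^\p_T=0$, $\p$-a.s.;
\item $\p$ maximizes $\E^\p[Y_0]$ over $\cP_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The generator satisfies Assumption \ref{ass} with $\eta=0$, and the data are of order $p$. Fix $r\in(1,p)$ with $r\delta>1$. Let $F^\alpha$ denote $f^\alpha$ evaluated along the solution, and put $R=\int_0^\cdot(F(Y,Z,U)-F^\alpha)\,dC+K^\p$. This process is non-decreasing.

By Girsanov's theorem, and since $[M^\p,\mathcal D^\alpha]=0$, the process $Y-\int_0^{\cdot\wedge\tau}\mathsf c(\alpha)\,ds+R$ is a $\p^\alpha$-local martingale. Its supremum lies in $L^r(\p)$, by \eqref{eq:bound} and \eqref{eq:dual}, and hence in $L^1(\p^\alpha)$. Since $\p^\alpha=\p$ on $\cG_{0+}$,
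\begin{equation}\label{eq:J}
J(\p,\alpha)=\E^\p[Y_0]-\E^{\p^\alpha}[R_T]\le\E^\p[Y_0].
\end{equation}

By \eqref{eq:strongmin}, there are $\p_n\in\cP_0(0+,\p)$ with $\E^{\p_n}[K_T^{\p_n}]\to0$. Interpolating with \eqref{eq:bound} at an exponent in $(r,p)$ gives $\|K_T^{\p_n}\|_{L^r(\p_n)}\to0$. Under $\p_n$, let $\alpha_n$ be a Borel maximizer of $f^a$ evaluated along the solution, so that $R=K^{\p_n}$. By \eqref{eq:J} and H\"older's inequality, $J(\p_n,\alpha_n)\to\E^\p[Y_0]$. This proves the formula for $\overline V_0$. The characterization of optimal pairs follows from \eqref{eq:J} and $\p^\alpha\sim\p$.
\end{proof}

\begin{remark}
The threshold also appears in the control problem itself. In the uniform model take $\kappa\equiv\delta\in(0,1)$, $b=\mathsf c=0$ and $\xi=e^{\delta A_T}/(1+A_T)$. Then $\xi\in L^{1/\delta}(\p)$. Under $\p^\alpha$, the variable $A_T$ is exponential with rate $\delta$, so $\overline V_0=+\infty$.
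\end{remark}

\appendix
\section{Dependence on the probability measure}\label{app}

We prove Lemma \ref{lem:meas}, following the approach of \cite{PTZ,PRS1}. We use three results of Neufeld and Nutz, valid on a separable metric space with a filtration of countably generated $\sigma$-fields.
\begin{itemize}
\item The laws under which a c\`adl\`ag adapted process is a semimartingale form a Borel set. On that set its characteristics have versions that are jointly Borel in $(\p,\omega,s)$ \cite[Theorem 2.5]{NN}.
\item The $\p$-expectation of a Borel function of $(\p,\omega)$ is Borel in $\p$. Its conditional expectations given $\cG_s$ and $\cG_{s+}$ have jointly Borel versions \cite[Lemma 3.1]{NN}.
\item If Borel functions of $(\p,\omega)$ converge in $L^1(\p)$ for each $\p$, the limit has a jointly Borel version \cite[Lemma 3.2]{NN}. Composing with $\arctan$ gives the same for convergence in probability.
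\end{itemize}
We also use the following description, which relies on Lemma \ref{lem:est}(b). Within the class of Lemma \ref{lem:bsde}, $(\cY,\cZ)$ solves \eqref{eq:bsde} if and only if
\begin{equation}\label{eq:mp}
\cY_s=\zeta,\qquad m:=\cY+\int\Phi(\cY,\cZ)\,dC\ \text{ is a martingale},\qquad[m,X]=\int\hs\cZ\,du .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:meas}]
(a) Apply the first result to the increments of $(X,H)$ after $t$. It shows that $A,C,\Phi$ and $\Theta$ are jointly Borel in $\p\in\cP_t$ and their other arguments. In particular, $\{\p:\Theta^\p\in L^p(\p)\}$ is relatively Borel in $\cP_t$.

Consider the Picard iteration in the proof of Lemma \ref{lem:bsde}, for fixed $n$ and started at $0$. Suppose that the iterate $(y^j,z^j)$ has a jointly Borel version. The next martingale is
\[
m_u=\E^\p\Big[\zeta^n+\int_t^{\sigma_n}\Phi^n(y^j,z^j)\,dC\,\Big|\,\cG_{u+}\Big].
\]
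It has a jointly Borel version at rational times and at $T$, and then at all times by taking right limits. The same holds for $[m,X]$, which is a limit in probability of Riemann sums. Hence $y^{j+1}=m-\int_t^{\cdot\wedge\sigma_n}\Phi^n(y^j,z^j)\,dC$ and $z^{j+1}=\hs^\oplus d[m,X]/du$ have jointly Borel versions. Finally, $v_t(\p)=\lim_n\lim_j\E^\p[y^j_t]$ whenever $\Theta^\p\in L^p(\p)$.

(b) Choose $(\cG_{u+})$-adapted versions of all processes. Let $\mathfrak m$ be a right-continuous $\p$-martingale with integrable supremum. Take $t<u<u'$, each rational or equal to $T$, and $B$ in a countable algebra generating $\cG_u$. Then $\E^\p[(\mathfrak m_{u'}-\mathfrak m_u)\ind_B|\cG_t]=0$. These are countably many conditions. By right-continuity and dominated convergence, $\mathfrak m$ is a $\p^t_\omega$-martingale on $[t,T]$ for $\p$-a.e.\ $\omega$.

Apply this to $H-A$, to localizations of $X^c$, and to the martingale $m$ in \eqref{eq:mp}. Brackets are a.s.\ limits of Riemann sums along a subsequence, so they are unchanged under almost every $\p^t_\omega$. It follows that, for a.e.\ $\omega$, the coefficients $dA,dC,\Phi$ under $\p^t_\omega$ are those under $\p$ on $(t,T]$, and that $\cY^\p$ satisfies \eqref{eq:mp} under $\p^t_\omega$. The variables $\Theta^\p$ and $(w\cY^\p)^*$ lie in $L^p(\p^t_\omega)$ for a.e.\ $\omega$. Uniqueness in Lemma \ref{lem:bsde} gives (b).

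(c) On $[0,t]$, the characteristics are defined by properties that involve only the restriction of the law to $\cG_t$. They therefore have common versions. In \eqref{eq:mp} for $\cY^{\p'}$ on $[0,t]$, replace the terminal value $\cY^{\p'}_t$ by $\zeta$. Since $\int_0^t\Phi\,dC$ is $\cG_t$-measurable, this replaces $m_t$ by $\E^{\p'}[m_t|\cG_t]$. The new process is still a martingale, with the same bracket with $X$. All the processes are now $\cG_t$-measurable, so \eqref{eq:mp} also holds under $\p$. Uniqueness gives (c).

(d) The kernel equal to $(\p_1)^t_\omega$ on $B$ and to $(\p_2)^t_\omega$ on $B^c$ takes values in $\cP(t,\omega)$ a.s., by (P2). Hence $\p_3\in\cP_0(t,\p)$ by (P3). The laws $\p_3$ and $\p_1$ coincide on $B$, and $B\in\cG_t$. So a process that vanishes on $[0,t]$ and outside $B$ is a local martingale under one of them if and only if it is under the other. The same holds for $\p_3$, $\p_2$ and $B^c$. Uniqueness of the canonical decomposition gives the claim.
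\end{proof}

\end{document}
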